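\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\HH}{\mathcal H}
\newcommand{\CC}{\mathcal C}
\newcommand{\RR}{\mathbb R}
\newcommand{\RP}{\mathbb R_+}
\newcommand{\RPP}{\mathbb R_{++}}
\newcommand{\NN}{\mathbb N}
\newcommand{\KK}{\mathbb K}
\newcommand{\gl}{\underline{\gamma}}
\newcommand{\gu}{\overline{\gamma}}
\newcommand{\tl}{\underline{\tau}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
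\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Argmin}{Argmin}

\title{Sharp Error Tolerance of Forward-Backward Splitting\\
via Isotonic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much computational errors can raise the objective
value at the last proximal point of the relaxed forward-backward
algorithm for convex minimization in Hilbert spaces. The gradient is
$\beta$-Lipschitz continuous, the step sizes stay in a compact subset
of $\left]0,2/\beta\right[$, and the gradient and proximal errors obey
an arbitrary sequence of tolerances. The worst case is the weighted
sum of squares of an isotonic regression of the tolerances, up to a
constant multiple of the last term of this sum. The lower bound comes
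from weighted soft thresholding. The formula is exact if there is no
relaxation, the errors perturb the input of each step, and the step
sizes are at most $3/(2\beta)$. For relaxation parameters bounded away
from zero, we deduce a necessary and sufficient condition on the
tolerances for the rate $o(1/m)$ to hold on every problem. This gives
the optimal error hypothesis in a theorem of Combettes, Salzo, and
Villa. For penalties containing a term $\eta\norm{\cdot}_r^r$, the
condition is that the tolerances be $o(1/\sqrt m)$ if $1<r\leq2$, and
it is the same as for general problems if $r>2$.
\end{abstract}

\section{Introduction}

Many estimators are defined as approximate minimizers of a sum
$J=F+G$ of two convex functions on a Hilbert space $\HH$, where $F$ is
a smooth data fitting term and $G$ is a penalty. When the gradient of
$F$ and the proximity operator of $G$ are evaluated with errors, the
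forward-backward algorithm takes the form
\begin{equation}
\label{e:algo}
\begin{array}{l}
\text{for}\;m=0,1,\ldots\\
\left\lfloor
\begin{array}{l}
v_m\simeq_{\delta_m}\prox_{\gamma_mG}
\big(u_m-\gamma_m(\nabla F(u_m)+b_m)\big)\\
u_{m+1}=u_m+\tau_m(v_m-u_m).
\end{array}
\right.
\end{array}
\end{equation}
Here $b_m$ is the error on the gradient, and the proximal subproblem
is solved to within $\delta_m^2/2$ in value. Combettes, Salzo, and
Villa \cite{CSV} use \eqref{e:algo} to learn from an infinite
dictionary with the composite penalties
\begin{equation}
\label{e:model}
G\colon(\mu_k)_{k\in\KK}\mapsto\sum_{k\in\KK}
(\iota_{C_k}+\sigma_{D_k}+h_k)(\mu_k),
\end{equation}
where $C_k$ and $D_k$ are intervals and $h_k-\eta\abs{\cdot}^r$ is
convex for some $\eta>0$ and $r\in\left]1,2\right]$. Their statistical
guarantees require control of the objective values. To this end they
establish the rate $J(u_m)-\inf J(\HH)=o(1/m)$ for general $F$ and $G$
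\cite[Theorem~2.7(vi)]{CSV}, under the hypotheses
\begin{equation}
\label{e:old}
\sum_{m\in\NN}(1-\tau_m)<+\infty,\qquad
\sum_{m\in\NN}m\delta_m<+\infty,\qquad
\sum_{m\in\NN}m\norm{b_m}<+\infty.
\end{equation}

We ask how far this result can be improved. Given tolerances
$\varepsilon_m\geq\delta_m+\gamma_m\norm{b_m}$, how large can
$J(v_m)-\inf J(\HH)$ be, and which tolerances preserve the rate? With
$\nabla F$ $\beta$-Lipschitz continuous and step sizes in a compact
subset of $\left]0,2/\beta\right[$, we obtain the following answers.
\begin{itemize}
\item
If $u_0$ is within distance $R$ of a minimizer and $\tau_i\equiv1$,
the worst case is
\begin{equation}
\label{e:intro}
\max_{0\leq c_0\leq\cdots\leq c_m}
\Big(Rc_0+\sum_{i=0}^m(\varepsilon_ic_i-\gamma_ic_i^2)\Big)
=\sum_{i=0}^m\gamma_i\bar c_i^{\,2},
\end{equation}
up to a constant multiple of the single term $\gamma_m\bar c_m^{\,2}$.
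The maximizer $\bar c$ is an isotonic regression, and relaxations only
change the weights. The formula is exact for unrelaxed steps of size
at most $3/(2\beta)$ whose inputs are perturbed.
\item
If $\inf_m\tau_m>0$, the rate $o(1/m)$ holds for all problems, all
starting points in $\dom G$, and all errors within the tolerances if
and only if
\begin{equation}
\label{e:new}
\sum_{m\in\NN}\varepsilon_m<+\infty\quad\text{and}\quad
\sum_{j=1}^{\lfloor m/2\rfloor}
\Big(\frac{\varepsilon_{m-j+1}+\cdots+\varepsilon_m}{j}\Big)^2
=o\Big(\frac1m\Big).
\end{equation}
We likewise characterize the rates $o(m^{-q})$ for $0\leq q<1$, and
hence the tolerances that always produce minimizing sequences.
\item
In the same setting, for penalties which contain a term
$\eta\norm{\cdot}_r^r$ as in \eqref{e:model}, condition \eqref{e:new}
is replaced by $\varepsilon_m=o(1/\sqrt m)$ if $r\leq2$. It remains
necessary if $r>2$.
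\end{itemize}

Without errors, the rate $o(1/m)$ is found in \cite{DavYin}, and
\eqref{e:intro} reduces to $R^2/(4\sum_i\gamma_i)$. This exact value
is due to Taylor, Hendrickx, and Glineur \cite{THG} for the proximal
point algorithm. For forward-backward steps see also \cite{TebVai},
and the work of Condat and Richt\'arik \cite{ConRic}, which treats
step sizes beyond $1/\beta$ and stochastic gradients. We claim no
novelty in the error-free case. With deterministic errors, Schmidt,
Le Roux, and Bach \cite{SLB} bound the value at an averaged iterate,
and Barr\'e, Taylor, and Bach \cite{BTB} express worst cases of
inexact proximal methods as semidefinite programs. Recent last-iterate
rates still assume summability with weight $m$; see \cite{FTY} and the
references there. The closest result that we know of is
\cite[Corollary~6]{LiuHu}, which concerns Douglas--Rachford splitting.
It bounds the square root of the objective gap by a weighted sum of
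the errors, each weight being sharp when only one error occurs.
Formula \eqref{e:intro} describes how errors at different iterations
combine, which a weighted sum does not capture
(Remark~\ref{r:1}\ref{r:1iii}). Our upper bound compares the iterates
with a moving point, an idea that we borrow from the analysis of
subgradient methods by Zamani and Glineur \cite{ZamGli}. Here the
distance to that point is prescribed by the multipliers of
\eqref{e:intro}.

Section~\ref{sec:main} states the results. The worst-case bounds are
proved in Section~\ref{sec:worst} and the criteria for rates in
Section~\ref{sec:rates}. Appendix~\ref{app} compares \eqref{e:intro}
with the averages in \eqref{e:new}.

\medskip\noindent
{\bfseries Notation.}
We write $\RP=[0,+\infty[$, $\RPP=\left]0,+\infty\right[$, and
$t_+=\max\{t,0\}$. The indicator and support functions of a set $C$
are $\iota_C$ and $\sigma_C$. For a real Hilbert space $\HH$,
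$\Gamma_0(\HH)$ is the class of proper lower semicontinuous convex
functions on $\HH$. If $\varphi\in\Gamma_0(\HH)$ and $w\in\HH$, then
$\prox_\varphi w$ is the minimizer of
$\Phi=\varphi+\norm{\cdot-w}^2/2$. As in \cite[Definition~2.6]{CSV},
$v\simeq_\delta\prox_\varphi w$ stands for
$\Phi(v)\leq\min\Phi(\HH)+\delta^2/2$. Standard facts of convex
analysis are taken from \cite{BC}.

\section{Problem setting and main results}
\label{sec:main}

The parameters of the algorithm and the tolerances are fixed in
advance, while the problem and the errors vary.

\begin{assumption}
\label{ass}
$\beta\in\RPP$ and $0<\gl\leq\gu<2/\beta$. Moreover,
$(\gamma_m)_{m\in\NN}$ lies in $[\gl,\gu]$, $(\tau_m)_{m\in\NN}$ lies
in $\left]0,1\right]$, and $(\varepsilon_m)_{m\in\NN}$ lies in $\RP$.
We set
\begin{equation}
\nu=\min\{1,2-\beta\gu\}\quad\text{and}\quad
K=1+\frac{8\gu^2}{\nu^3\gl^2}.
\end{equation}
\end{assumption}

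\begin{definition}
A \emph{problem} consists of a real Hilbert space $\HH$, a convex
differentiable function $F\colon\HH\to\RR$ with a $\beta$-Lipschitz
continuous gradient, and a function $G\in\Gamma_0(\HH)$ such that
$J=F+G$ has a minimizer. An \emph{orbit} is a sequence
$(u_m,v_m)_{m\in\NN}$ which satisfies \eqref{e:algo} for some
$(\delta_m)_{m\in\NN}$ in $\RP$ and $(b_m)_{m\in\NN}$ in $\HH$ such
that
\begin{equation}
(\forall m\in\NN)\quad\delta_m+\gamma_m\norm{b_m}\leq\varepsilon_m.
\end{equation}
For $m\in\NN$ and $R\in\RP$, $E_m(R)$ is the supremum of
$J(v_m)-\inf J(\HH)$ over all problems and all orbits such that
$\dist(u_0,\Argmin J)\leq R$.
\end{definition}

Given a horizon $m\in\NN$, set $\omega_i=\tau_i$ for $i<m$ and
$\omega_m=1$. Let
$\CC_m=\{c\in\RR^{m+1}\mid0\leq c_0\leq\cdots\leq c_m\}$ and define
\begin{equation}
\label{e:W}
Q_m(c)=\sum_{i=0}^m\omega_i(\varepsilon_ic_i-\gamma_ic_i^2)
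\quad\text{and}\quad
W_m(R)=\max_{c\in\CC_m}\big(Rc_0+Q_m(c)\big).
\end{equation}
The maximum is attained at a unique point $\bar c$. Completing the
squares shows that $\bar c$ is the isotonic regression, that is, the
nondecreasing least-squares fit, of
\begin{equation}
\Big(\frac{\varepsilon_0+R/\omega_0}{2\gamma_0},
\frac{\varepsilon_1}{2\gamma_1},\ldots,
\frac{\varepsilon_m}{2\gamma_m}\Big)
\quad\text{with weights}\quad(\omega_i\gamma_i)_{0\leq i\leq m}.
\end{equation}
It can therefore be computed by pooling adjacent violators
\cite{BBBB}.

\begin{theorem}
\label{t:1}
Under Assumption~\ref{ass}, let $m\in\NN$ and $R\in\RP$. Then
$W_m(R)=\sum_{i=0}^m\omega_i\gamma_i\bar c_i^{\,2}$ and
\begin{equation}
\label{e:t1}
W_m(R)\leq E_m(R)\leq W_m(R)+K\gamma_m\bar c_m^{\,2}
\leq(1+K)W_m(R).
\end{equation}
The lower bound holds already for $\HH=\RR^{m+1}$, $F=0$, and a
weighted $\ell^1$ penalty $G$.
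\end{theorem}

In two situations the correction term can be removed.

\begin{theorem}
\label{t:2}
Under Assumption~\ref{ass}, let $m\in\NN$ and $R\in\RP$. Then the
following hold:
\begin{enumerate}
\item
\label{t:2i}
Suppose that $\tau_i\equiv1$ and $\gu\leq3/(2\beta)$. Consider the
orbits of the form
\begin{equation}
\label{e:input}
u_{i+1}=v_i=\prox_{\gamma_iG}\big(w_i-\gamma_i\nabla F(w_i)\big),
\quad\text{where}\quad\norm{w_i-u_i}\leq\varepsilon_i.
\end{equation}
The maximum of $J(v_m)-\inf J(\HH)$ over all problems and all such
orbits with $\dist(u_0,\Argmin J)\leq R$ is equal to $W_m(R)$.
\item
\label{t:2ii}
In \ref{t:2i}, the constant $3/2$ cannot be increased.
\item
\label{t:2iii}
Suppose that $\gamma_i\equiv\gamma\leq1/\beta$, that
$\varepsilon_0\geq\cdots\geq\varepsilon_m$, and that
$2\varepsilon_m\leq
(R+\sum_{i=0}^m\omega_i\varepsilon_i)/\sum_{i=0}^m\omega_i\leq2R$.
Then
\begin{equation}
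\label{e:t2}
E_m(R)=W_m(R)=
\frac{\big(R+\sum_{i=0}^m\omega_i\varepsilon_i\big)^2}
{4\gamma\sum_{i=0}^m\omega_i}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}\leavevmode
\label{r:1}
\begin{enumerate}
\item
The constant $K$ does not depend on the relaxations, and $K=9$ if
$\gl=\gu\leq1/\beta$. Some correction is needed in \eqref{e:t1}: for
$m=0$, $R=0$, and $\gamma_0=1/\beta$, the problem
$F=\beta\abs{\cdot}^2/2$, $G=0$ shows that $E_0(0)\geq2W_0(0)$.
\item
The last hypothesis of Theorem~\ref{t:2}\ref{t:2iii} holds for a
constant tolerance $\varepsilon\leq R/\sum_{i=0}^m\omega_i$. It also
holds for all large $m$ if $R>0$, $\sum_i\tau_i=+\infty$, and the
tolerances are nonincreasing and summable, since then
$\varepsilon_m=o(1/m)$.
\item
\label{r:1iii}
Let $\gamma_i\equiv\gamma$, $\tau_i\equiv1$, and $R=0$. Adding the
square roots of the worst cases of the individual errors gives the
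bound $(\sum_i\varepsilon_i/\sqrt{m+1-i})^2/(4\gamma)$ on $W_m(0)$,
which has the form of \cite[Corollary~6]{LiuHu}. For
$\varepsilon_i=1/\sqrt{m+1-i}$ this bound has order $(\log m)^2$,
whereas $W_m(0)=\sum_i\varepsilon_i^2/(4\gamma)$ has order $\log m$.
\item
By Lemma~\ref{l:prox}\ref{l:proxi} below, the lower bound in
Theorem~\ref{t:1} and the counterexamples of Section~\ref{sec:rates}
remain valid however each tolerance is divided between the proximal
error and the gradient error.
\end{enumerate}
\end{remark}

We turn to the behavior of a single orbit as $m\to+\infty$. For
$m\geq2$, set
\begin{equation}
\label{e:H}
H_m=\sum_{j=1}^{\lfloor m/2\rfloor}
\Big(\frac1j\sum_{i=m-j+1}^m\varepsilon_i\Big)^2.
\end{equation}

\begin{theorem}
\label{t:3}
Under Assumption~\ref{ass}, suppose that $\inf_{m\in\NN}\tau_m>0$ and
let $q\in[0,1]$. Then the following are equivalent:
\begin{enumerate}[label=\textup{(\alph*)}]
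\item
\label{t:3a}
$H_m=o(m^{-q})$ and, if $q=1$, $\sum_{m\in\NN}\varepsilon_m<+\infty$.
\item
\label{t:3b}
For every problem and every orbit, $J(v_m)-\inf J(\HH)=o(m^{-q})$.
\item
\label{t:3c}
For every problem and every orbit such that $u_0\in\dom G$,
$J(u_m)-\inf J(\HH)=o(m^{-q})$.
\end{enumerate}
\end{theorem}

\begin{remark}\leavevmode
\begin{enumerate}
\item
Hardy's inequality gives $H_m\leq4\sum_{m/2<i\leq m}\varepsilon_i^2$.
Hence the rate $o(1/m)$ holds if the tolerances are summable and
$O(1/m)$. For $\varepsilon_m=(m+1)^{-p}$ the exact range is $p>1$,
while \eqref{e:old} requires $p>2$. The first hypothesis in
\eqref{e:old} can be replaced by $\inf_m\tau_m>0$.
\item
Let $(\lambda_m)_{m\in\NN}$ lie in $\RPP$. The condition
$\sum_m\lambda_m\varepsilon_m<+\infty$ guarantees the rate $o(1/m)$ if
and only if $\varliminf\lambda_m/\sqrt m>0$. Sufficiency follows from
the same inequality. Conversely, take an increasing sequence of
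integers $m_n\geq4^n$ with $\lambda_{m_n}\leq2^{-n}\sqrt{m_n}$, and let
the only nonzero tolerances be $\varepsilon_{m_n}=1/\sqrt{m_n}$. Then
$H_{m_n}\geq1/m_n$. In particular, summability alone is not enough.
\item
Let $\varepsilon_m=m^{-p}$ if $m$ is a nonzero perfect square, and
$\varepsilon_m=0$ otherwise. The interval $\left]m-j,m\right]$ contains
at most $1+j/\sqrt m$ squares, so $H_m=O(m^{-2p})$ and \eqref{e:new}
holds exactly when $p>1/2$. The series $\sum_mm\varepsilon_m^2$,
$\sum_m\sqrt m\,\varepsilon_m$, and $\sum_mm\varepsilon_m$ converge
only for $p>3/4$, $p>1$, and $p>3/2$, respectively.
\item
The condition $u_0\in\dom G$ is needed in \ref{t:3c}: if
$G=\iota_{\{0\}}$, $u_0\neq0$, and $\tau_m<1$ for every $m$, then
$J(u_m)\equiv+\infty$.
\item
Our proof of \ref{t:3c}$\Rightarrow$\ref{t:3a} takes place in
$\ell^2$. We do not claim that \ref{t:3a} is necessary in a fixed
finite dimension.
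\end{enumerate}
\end{remark}

Finally, we return to composite thresholding. Given $r>1$, call a
problem \emph{$r$-composite} if $\HH=\ell^2(\KK)$, with $\KK$ at most
countable, and $G=G_0+\eta\norm{\cdot}_r^r$ for some
$G_0\in\Gamma_0(\HH)$ and $\eta\in\RPP$. The learning problems of
\cite{CSV} are of this type by \cite[Lemma~A.1(iv)]{CSV}.

\begin{theorem}
\label{t:4}
Under Assumption~\ref{ass}, suppose that $\inf_{m\in\NN}\tau_m>0$, let
$q\in[0,1]$, and let $r>1$. Consider the property that
$J(u_m)-\inf J(\HH)=o(m^{-q})$ for every $r$-composite problem and
every orbit such that $u_0\in\dom G$. Then the following hold:
\begin{enumerate}
\item
\label{t:4i}
If $r\leq2$, this property is equivalent to
$\varepsilon_m=o(m^{-q/2})$.
\item
\label{t:4ii}
If $r>2$, it is equivalent to condition \ref{t:3a} of
Theorem~\ref{t:3}.
\end{enumerate}
When the property fails, it fails for $F=0$ and a penalty
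\eqref{e:model} with $C_k=\RR$ and $h_k=\abs{\cdot}^r$.
\end{theorem}

\begin{remark}
The thresholding algorithm of \cite{CSV} is analyzed there as an
instance of \eqref{e:algo} with $\delta_m=O(m^{-p})$, and
\cite[Theorem~2.11(iv)]{CSV} requires $p>2$ for the rate $o(1/m)$. For
tolerances $(m+1)^{-p}$, Theorem~\ref{t:4} gives the exact ranges
$p>1/2$ if $r\leq2$ and $p>1$ if $r>2$. Sufficiency in \ref{t:4i}
rests on a standard contraction argument; see \cite{SLB} for strongly
convex problems and \cite{GRV} for linear rates of error-free
thresholding.
\end{remark}

\section{Worst-case analysis}
\label{sec:worst}

In this section we prove Theorems~\ref{t:1} and \ref{t:2} under
Assumption~\ref{ass}. We begin with one estimate for each of the two
terms of $J$. The first two items below are known; see \cite{SalVil}.

\begin{lemma}
\label{l:prox}
Let $\varphi\in\Gamma_0(\HH)$, $w\in\HH$, and $\delta\in\RP$. Then the
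following hold:
\begin{enumerate}
\item
\label{l:proxi}
If $\norm a\leq\delta$, then
$\prox_\varphi(w+a)\simeq_\delta\prox_\varphi w$.
\item
\label{l:proxii}
If $v\simeq_\delta\prox_\varphi w$, then
$\norm{v-\prox_\varphi w}\leq\delta$.
\item
\label{l:proxiii}
If $v\simeq_\delta\prox_\varphi w$, $x\in\dom\varphi$, and
$d=\norm{v-x}$, then
\[
\varphi(v)-\varphi(x)\leq\scal{w-v}{v-x}+\delta d
+\tfrac12(\delta-d)_+^2.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\Phi=\varphi+\norm{\cdot-w}^2/2$ is $1$-strongly convex,
which gives \ref{l:proxii}. If $v=\prox_\varphi(w+a)$, then
$a\in\partial\Phi(v)$, and so
$\min\Phi(\HH)\geq\Phi(v)-\norm a^2/2$. This is \ref{l:proxi}. For
\ref{l:proxiii}, let $\lambda\in\left]0,1\right]$. The inequality
$\Phi(v)\leq\Phi(v+\lambda(x-v))+\delta^2/2$ and the convexity of
$\varphi$ yield
\[
\varphi(v)-\varphi(x)\leq\scal{w-v}{v-x}
+\frac{\lambda d^2}{2}+\frac{\delta^2}{2\lambda}.
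\]
It remains to take the infimum over $\lambda$.
\end{proof}

Recall that a convex function $F$ with a $\beta$-Lipschitz continuous
gradient satisfies
\begin{equation}
\label{e:interp}
(\forall(z,z')\in\HH^2)\quad
F(z)-F(z')\leq\scal{\nabla F(z)}{z-z'}
-\frac{1}{2\beta}\norm{\nabla F(z)-\nabla F(z')}^2.
\end{equation}
Consequently $\nabla F$ is $1/\beta$-cocoercive and
$\mathrm{Id}-\gamma\nabla F$ is nonexpansive for
$\gamma\in[0,2/\beta]$; see \cite[Theorem~18.15]{BC}. Define
\begin{equation}
\theta(\chi)=
\begin{cases}
\min\{1,2-\chi\}&\text{if}\;\;0<\chi\leq3/2\\
1-\chi/2&\text{if}\;\;3/2<\chi<2.
\end{cases}
\end{equation}

\begin{lemma}
\label{l:smooth}
Let $F$ be as above, let $\gamma\in\left]0,2/\beta\right[$, and set
$\chi=\beta\gamma$. Let $(u,x,e)\in\HH^3$ and $\rho\in\RP$ satisfy
$\norm{u-x}\leq\rho$ and $\norm e=1$. For $t\in\RP$, set
\[
\psi(t)=\gamma\big(F(x+te)-F(x)-t\scal{\nabla F(u)}{e}\big)
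-t\big(\rho-\scal{u-x}{e}\big).
\]
Then $\psi(t)\leq\chi t^2/2$ and
$\psi(t)\leq(t-\theta(\chi)\rho)_+^2$.
\end{lemma}
\begin{proof}
If $\rho=0$, both bounds follow from the descent lemma. Let $\rho>0$
and set $\xi=\rho-\scal{u-x}{e}\geq0$. Then
\begin{equation}
\label{e:geom}
(\forall(t,\lambda)\in\RP^2)\quad
\norm{te-\lambda(u-x)}^2\leq(t-\lambda\rho)^2+2\lambda t\xi.
\end{equation}
Set $t_0=(1-\chi/2)\rho$ and let $t\in[0,t_0]$. Taking $\lambda=1$ in
\eqref{e:geom}, we get
$\norm{x+te-u}\leq\rho-t+t\xi/(\rho-t)$. Since
$(2/\beta)\nabla F-\mathrm{Id}$ is nonexpansive,
\begin{align*}
\psi'(t)&=\gamma\scal{\nabla F(x+te)-\nabla F(u)}{e}-\xi\\
&\leq\frac\chi2\big(t-\rho+\xi+\norm{x+te-u}\big)-\xi
\leq\xi\Big(\frac{\chi\rho}{2(\rho-t)}-1\Big)\leq0.
\end{align*}
As $\psi(0)=0$ and $\psi'$ is $\chi$-Lipschitz continuous, we obtain
$\psi(t)\leq(\chi/2)(t-t_0)_+^2$ for every $t\in\RP$. This proves the
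first bound, and also the second if $\chi>3/2$.

Now let $\chi\leq3/2$ and $t>0$. Set $\theta=\theta(\chi)$, $y=x+te$,
$B=F-F(u)-\scal{\nabla F(u)}{\cdot-u}$, $x^*=\nabla B(x)$, and
$y^*=\nabla B(y)$. Note that $B(u)=0$ and $\nabla B(u)=0$. Let
$\lambda\in\left]0,\theta\right]$. We apply \eqref{e:interp} to $B$ at
the pairs $(y,x)$, $(y,u)$, and $(u,x)$, and add the results with
weights $1-\lambda$, $\lambda$, and $\lambda$. Since
$(1-\lambda)\norm{y^*-x^*}^2+\lambda\norm{x^*}^2\geq
\lambda(1-\lambda)\norm{y^*}^2$, this gives
\[
B(y)-B(x)\leq\scal{y^*}{te-\lambda(u-x)}
-\frac{\lambda(2-\lambda)}{2\beta}\norm{y^*}^2
\leq\frac{\beta\norm{te-\lambda(u-x)}^2}{2\lambda(2-\lambda)}.
\]
Now $\psi(t)=\gamma(B(y)-B(x))-t\xi$ and $\chi\leq2-\lambda$. Hence,
by \eqref{e:geom},
\[
\psi(t)\leq\frac{\chi(t-\lambda\rho)^2}{2\lambda(2-\lambda)}
+t\xi\Big(\frac{\chi}{2-\lambda}-1\Big)
\leq\frac{\chi(t-\lambda\rho)^2}{2\lambda(2-\lambda)}.
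\]
If $t\leq\theta\rho$, take $\lambda=t/\rho$. Otherwise take
$\lambda=\theta$. The coefficient $\chi/(2\theta(2-\theta))$ is
$\chi/2$ if $\chi\leq1$ and $1/(2(2-\chi))$ if $1<\chi\leq3/2$, so it
is at most $1$.
\end{proof}

The next result is the main step of the proof. Its second item shows
that a comparison point can be brought closer to the iterate by
$2\tau\gamma c$ at a cost of $\tau\gamma c^2$ in objective value. An
error increases the distance, and its cost can be spread over later
iterations.

\begin{proposition}
\label{p:step}
Consider a problem, let $\gamma\in\left]0,2/\beta\right[$, and suppose
that
\[
v\simeq_\delta\prox_{\gamma G}\big(u-\gamma(\nabla F(u)+b)\big)
\quad\text{and}\quad\delta+\gamma\norm b\leq\varepsilon.
\]
Let $x\in\dom G$ and $\rho\geq\norm{u-x}$. Then the following hold:
\begin{enumerate}
\item
\label{p:stepi}
$J(v)\leq J(x)+\dfrac{(\rho+\varepsilon)^2}{2\gamma(2-\beta\gamma)}
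+\dfrac{\varepsilon^2}{2\gamma}$.
\item
\label{p:stepii}
Let $\tau\in\left]0,1\right]$, and let $c\in\RP$ satisfy
$\gamma c\leq\theta(\beta\gamma)\rho$ and
$2\gamma c\leq\rho+\varepsilon$. Then there exists $x^+\in\dom G$ such
that
\[
\norm{u+\tau(v-u)-x^+}\leq\rho+\tau(\varepsilon-2\gamma c)
\quad\text{and}\quad J(x^+)\leq J(x)+\tau\gamma c^2.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Set $d=\norm{v-x}$. Suppose that $d>0$, set $e=(v-x)/d$, and let
$t\in[0,d]$. Convexity and Lemma~\ref{l:prox}\ref{l:proxiii} yield
\begin{align*}
\gamma\big(G(x+te)-G(x)\big)&\leq\frac td\,\gamma\big(G(v)-G(x)\big)\\
&\leq t\big(\scal{u-x}{e}-\gamma\scal{\nabla F(u)}{e}
+\varepsilon-d\big)+\tfrac12(\varepsilon-d)_+^2.
\end{align*}
Therefore, with $\psi$ as in Lemma~\ref{l:smooth},
\begin{equation}
\label{e:segment}
\gamma\big(J(x+te)-J(x)\big)\leq
t(\rho+\varepsilon-d)+\psi(t)+\tfrac12(\varepsilon-d)_+^2.
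\end{equation}

\ref{p:stepi}: The case $d=0$ is trivial. Otherwise take $t=d$. The
right-hand side of \eqref{e:segment} is at most
$d(\rho+\varepsilon)-(1-\beta\gamma/2)d^2+\varepsilon^2/2$, and we
maximize this expression over $d$.

\ref{p:stepii}: Set $\rho'=\rho+\varepsilon-2\gamma c\geq0$. We first
find $y$ such that
\begin{equation}
\label{e:y}
\norm{v-y}\leq\rho'\quad\text{and}\quad J(y)\leq J(x)+\gamma c^2.
\end{equation}
If $d\leq\rho'$, take $y=x$. Otherwise set $t=d-\rho'$ and $y=x+te$,
so that $\norm{v-y}=\rho'$ and $\rho+\varepsilon-d=2\gamma c-t$. Since
$\gamma c\leq\theta(\beta\gamma)\rho\leq\rho$, we have
$\psi(t)\leq(t-\gamma c)_+^2$ and $\varepsilon-d\leq\gamma c-t$. Thus
\eqref{e:segment} gives
\[
\gamma\big(J(y)-J(x)\big)\leq
t(2\gamma c-t)+(t-\gamma c)_+^2+(\gamma c-t)_+^2=\gamma^2c^2,
\]
which proves \eqref{e:y}. By the convexity of $J$ and of the norm,
$x^+=x+\tau(y-x)$ has the required properties.
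\end{proof}

The distances to the comparison points will be the following
multipliers.

\begin{lemma}
\label{l:iso}
Let $\bar c$ be the maximizer in \eqref{e:W}. Set $\rho_{m+1}=0$ and
\begin{equation}
\label{e:rho}
(\forall i\in\{0,\ldots,m\})\quad
\rho_i=\sum_{j=i}^m\omega_j(2\gamma_j\bar c_j-\varepsilon_j).
\end{equation}
Then $\rho_0\geq R$, every $\rho_i$ is nonnegative, and
$W_m(R)=\sum_{i=0}^m\omega_i\gamma_i\bar c_i^{\,2}$.
\end{lemma}
\begin{proof}
Adding $t\geq0$ to each of $\bar c_i,\ldots,\bar c_m$ gives a point in
$\CC_m$. The derivative of the objective at $t=0$ is $R-\rho_0$ if
$i=0$ and $-\rho_i$ otherwise, and it cannot be positive. Next, the
objective at $t\bar c$ is maximal for $t=1$. Hence
$R\bar c_0+\sum_i\omega_i\varepsilon_i\bar c_i
=2\sum_i\omega_i\gamma_i\bar c_i^{\,2}$, which gives the last
assertion.
\end{proof}

For later use, we do not require the point $x$ in the upper bound to
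be a minimizer.

\begin{proposition}
\label{p:upper}
Consider a problem and an orbit. Let $m\in\NN$, $x\in\dom G$, and
$R\geq\norm{u_0-x}$. Then
$J(v_m)\leq J(x)+W_m(R)+K\gamma_m\bar c_m^{\,2}
\leq J(x)+(1+K)W_m(R)$.
\end{proposition}
\begin{proof}
Set $\kappa=2\gu/\nu$ and let $\rho_i$ be as in \eqref{e:rho}. We
construct $x_0,\ldots,x_m$ such that
\begin{equation}
\label{e:induct}
\norm{u_i-x_i}\leq\rho_i+\kappa\bar c_m\quad\text{and}\quad
J(x_i)\leq J(x)+\sum_{j<i}\omega_j\gamma_j\bar c_j^{\,2}.
\end{equation}
By Lemma~\ref{l:iso} we can take $x_0=x$. Suppose that $x_i$ has been
found for some $i<m$, and set $\rho=\rho_i+\kappa\bar c_m$. Since
$\rho_i\geq0$, $\bar c_i\leq\bar c_m$, and
$\theta(\beta\gamma_i)\geq\nu/2$, we have
\[
\theta(\beta\gamma_i)\rho\geq\gu\,\bar c_m\geq\gamma_i\bar c_i
\quad\text{and}\quad\rho\geq2\gu\,\bar c_m\geq2\gamma_i\bar c_i.
\]
Proposition~\ref{p:step}\ref{p:stepii}, with $c=\bar c_i$ and
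$\tau=\tau_i=\omega_i$, then provides $x_{i+1}$, because
$\rho_i+\omega_i(\varepsilon_i-2\gamma_i\bar c_i)=\rho_{i+1}$.

At the last step,
$\varepsilon_m\leq\rho_m+\varepsilon_m=2\gamma_m\bar c_m
\leq\kappa\bar c_m$. Hence Proposition~\ref{p:step}\ref{p:stepi}
gives
\[
J(v_m)-J(x_m)\leq
\Big(\frac{2\kappa^2}{\gamma_m\nu}+2\gamma_m\Big)\bar c_m^{\,2}
\leq(K+1)\gamma_m\bar c_m^{\,2}.
\]
We conclude by \eqref{e:induct} and Lemma~\ref{l:iso}.
\end{proof}

In the matching example, a new coordinate becomes active whenever the
sequence $c$ increases.

\begin{proposition}
\label{p:lower}
Let $m\in\NN$, $R\in\RP$, and $c\in\CC_m$. Set $c_{-1}=0$ and
$\alpha_k=(c_k^2-c_{k-1}^2)^{1/2}$, and consider the problem
\[
\HH=\RR^{m+1},\qquad F=0,\qquad
G\colon(\mu_k)_{0\leq k\leq m}\mapsto\sum_{k=0}^m\alpha_k\abs{\mu_k}.
\]
For $i\leq m$, set $a_i=(\alpha_0,\ldots,\alpha_i,0,\ldots,0)$. Let
$e_i=a_i/c_i$ if $i\leq m$ and $c_i>0$, and let $e_i=0$ otherwise.
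Then
\begin{equation}
\label{e:example}
u_0=Re_0,\quad v_i=\prox_{\gamma_iG}(u_i+\varepsilon_ie_i),\quad
u_{i+1}=u_i+\tau_i(v_i-u_i)
\end{equation}
defines an orbit such that $\norm{u_0}\leq R$,
$J(v_m)\geq Rc_0+Q_m(c)$, and $J(u_{m+1})\geq\tau_mJ(v_m)$.
\end{proposition}
\begin{proof}
For $i\leq m$, $\norm{a_i}=c_i$, and hence $\norm{e_i}\leq1$ and
$\scal{a_i}{e_i}=c_i$. Thus \eqref{e:example} is an orbit and
$J(u_0)=Rc_0$. The operator $\prox_{\gamma_iG}$ maps a nonnegative
$k$th coordinate $\mu$ to $(\mu-\gamma_i\alpha_k)_+$. By induction,
for $i\leq m$, the vectors $u_i$ and $v_i$ are nonnegative and vanish
at the indices $k>i$. Moreover,
$v_i\geq u_i+\varepsilon_ie_i-\gamma_ia_i$ componentwise. Consequently
\[
J(v_i)=\scal{a_i}{v_i}\geq
\scal{a_i}{u_i}+\varepsilon_ic_i-\gamma_ic_i^2
=J(u_i)+\varepsilon_ic_i-\gamma_ic_i^2.
\]
Since $J$ is linear on $\RP^{m+1}$, we have
$J(u_{i+1})=(1-\tau_i)J(u_i)+\tau_iJ(v_i)$. Both inequalities follow.
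\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:1}]
The identity is in Lemma~\ref{l:iso}. For the upper bounds, apply
Proposition~\ref{p:upper} with $x$ the projection of $u_0$ onto
$\Argmin J$. For the lower bound, apply Proposition~\ref{p:lower} with
$c=\bar c$; there $J$ attains its minimum value $0$ at the origin.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:2}]
In \ref{t:2i} and \ref{t:2iii}, $x_0$ is the projection of $u_0$ onto
$\Argmin J$.

\ref{t:2i}: Since $\mathrm{Id}-\gamma_i\nabla F$ is nonexpansive,
\eqref{e:input} does define an orbit. The orbit \eqref{e:example} is
of this form, so only the upper bound needs a proof. Let $\rho_i$ be
as in Lemma~\ref{l:iso}. Suppose that $x_i\in\dom G$ satisfies
$\norm{u_i-x_i}\leq\rho_i$, as is the case for $i=0$. Then
\[
\norm{w_i-x_i}\leq\rho,\quad\text{where}\quad
\rho=\rho_i+\varepsilon_i=\rho_{i+1}+2\gamma_i\bar c_i
\geq2\gamma_i\bar c_i.
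\]
Since $\theta(\beta\gamma_i)\geq1/2$,
Proposition~\ref{p:step}\ref{p:stepii} applies with $u=w_i$,
$\varepsilon=0$, $\tau=1$, and $c=\bar c_i$. It gives $x_{i+1}$ such
that $\norm{u_{i+1}-x_{i+1}}\leq\rho_{i+1}$ and
$J(x_{i+1})\leq J(x_i)+\gamma_i\bar c_i^{\,2}$. As $\rho_{m+1}=0$, we
end with $x_{m+1}=v_m$, and $J(v_m)\leq J(x_0)+W_m(R)$.

\ref{t:2ii}: Let $m=0$, $\varepsilon_0=0$, and
$\gamma_0=\gamma>3/(2\beta)$. For $\xi>0$, consider on $\RR^2$
\[
F(\mu_1,\mu_2)=\frac{\beta(2\xi\mu_1-\mu_2+\xi)^2}{2(1+4\xi^2)},\qquad
G(\mu_1,\mu_2)=\frac{\abs{\mu_1}}{2\gamma}+\iota_{\{0\}}(\mu_2),\qquad
u_0=(1,3\xi).
\]
Then $\nabla F(u_0)=0$ and $v_0=(1/2,0)$. For $\xi$ small enough, $0$
minimizes $J$ and
\[
J(v_0)-J(0)=\frac1{4\gamma}+\frac{3\beta\xi^2}{2(1+4\xi^2)}
>\frac{1+9\xi^2}{4\gamma}=W_0(\norm{u_0}).
\]

\ref{t:2iii}: Set
$c=(R+\sum_{i=0}^m\omega_i\varepsilon_i)/(2\gamma\sum_{i=0}^m\omega_i)$
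and $\rho_i=\sum_{j=i}^m\omega_j(2\gamma c-\varepsilon_j)$. Then
$\rho_0=R$, $\rho_{m+1}=0$, and $\varepsilon_m\leq\gamma c\leq R$. We
claim that
\begin{equation}
\label{e:claim}
(\forall i\in\{0,\ldots,m\})\quad
\rho_i\geq\max\{\gamma c,2\gamma c-\varepsilon_i\}.
\end{equation}
If $\varepsilon_i\geq2\gamma c$, the same holds at all earlier
indices, and so $\rho_i\geq\rho_0\geq\gamma c$. If
$\varepsilon_i<2\gamma c$, all the terms of $\rho_i$ are positive, and
so $\rho_i\geq2\gamma c-\varepsilon_m$. In both cases \eqref{e:claim}
follows. Since $\theta(\beta\gamma)=1$, we can apply
Proposition~\ref{p:step}\ref{p:stepii} for $i=0,\ldots,m$ in turn,
with $\rho=\rho_i$ and $\tau=\omega_i$. The last point obtained is
$v_m$, because $\omega_m=1$ and $\rho_{m+1}=0$. Hence
$E_m(R)\leq\gamma c^2\sum_{i=0}^m\omega_i$, which is the right-hand
side of \eqref{e:t2}. This number is also
$Rc+Q_m(c,\ldots,c)$, so it is at most $W_m(R)\leq E_m(R)$.
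\end{proof}

\section{Rates of convergence}
\label{sec:rates}

We now prove Theorems~\ref{t:3} and \ref{t:4}. Throughout,
Assumption~\ref{ass} holds, $\tl>0$ is a lower bound for
$(\tau_m)_{m\in\NN}$, $q\in[0,1]$, and
$S_m=\sum_{i=0}^m\varepsilon_i$. Given an orbit, we set
\begin{equation}
\label{e:tilde}
\tilde v_m=\prox_{\gamma_mG}\big(u_m-\gamma_m\nabla F(u_m)\big),
\quad\text{so that}\quad\norm{v_m-\tilde v_m}\leq\varepsilon_m
\end{equation}
by Lemma~\ref{l:prox}\ref{l:proxii}. The first lemma is a standard
quasi-Fej\'er estimate, in the manner of \cite{ComWaj}.

\begin{lemma}
\label{l:fejer}
Suppose that $\sum_{m\in\NN}\varepsilon_m<+\infty$. Then, for every
problem and every orbit,
\[
\sum_{m\in\NN}\big(J(\tilde v_m)-\inf J(\HH)
+\norm{u_m-\tilde v_m}^2\big)<+\infty.
\]
\end{lemma}
\begin{proof}
Let $x\in\Argmin J$ and set
\[
\Delta_m=\norm{u_m-x}^2-\norm{\tilde v_m-x}^2
=\norm{u_m-\tilde v_m}^2+2\scal{u_m-\tilde v_m}{\tilde v_m-x}.
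\]
The monotonicity of $\partial G$ and the cocoercivity of $\nabla F$
give
\[
\scal{u_m-\tilde v_m}{\tilde v_m-x}\geq
\gamma_m\scal{\nabla F(u_m)-\nabla F(x)}{\tilde v_m-x}\geq
-\frac{\beta\gamma_m}{4}\norm{u_m-\tilde v_m}^2.
\]
Thus $\Delta_m\geq(\nu/2)\norm{u_m-\tilde v_m}^2$. In addition,
convexity and the descent lemma give
\[
2\gamma_m\big(J(\tilde v_m)-J(x)\big)\leq
\Delta_m+(\beta\gamma_m-1)\norm{u_m-\tilde v_m}^2.
\]
It is therefore enough to show that $\sum_m\Delta_m<+\infty$. By
\eqref{e:tilde},
\[
\norm{u_{m+1}-x}\leq\norm{u_m-x}
-\tl\big(\norm{u_m-x}-\norm{\tilde v_m-x}\big)+\varepsilon_m.
\]
Hence $(u_m)_{m\in\NN}$ is bounded, and the nonnegative numbers
$\norm{u_m-x}-\norm{\tilde v_m-x}$ are summable. The same is then true
of $(\Delta_m)_{m\in\NN}$.
\end{proof}

Next, we assemble the examples of Proposition~\ref{p:lower} into one
problem.

\begin{proposition}
\label{p:counter}
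Suppose that condition \ref{t:3a} of Theorem~\ref{t:3} fails. Let
$r>2$ and $\eta\in\{0,1\}$. Then there exist
$(\alpha_k)_{k\in\NN}$ in $\RP$ and an orbit of the problem
\[
\HH=\ell^2(\NN),\qquad F=0,\qquad
G\colon(\mu_k)_{k\in\NN}\mapsto
\sum_{k\in\NN}\big(\alpha_k\abs{\mu_k}+\eta\abs{\mu_k}^r\big)
\]
such that $u_0=0$ and $\varlimsup m^q(J(u_m)-\inf J(\HH))>0$.
\end{proposition}
\begin{proof}
There exists $\zeta>0$ with the following property: for every
$l\in\NN$, there are $m>l$ and $c\in\CC_m$ such that $c_l=0$ and
$Q_m(c)\geq\zeta m^{-q}$. This follows from
Lemma~\ref{l:app}\ref{l:appii} if $\varlimsup m^qH_m>0$, and from
Lemma~\ref{l:app}\ref{l:appiii} if $q=1$ and $S_m\to+\infty$. We can
thus choose integers $0=m_0<m_1<\cdots$ and, for $n\geq1$, points
$c^n\in\CC_{m_n}$ such that $c^n_i=0$ for $i\leq m_{n-1}$ and
$Q_{m_n}(c^n)\geq\zeta m_n^{-q}$.

Let $\HH_n$, $G_n$, $(e_i^n)_{i\in\NN}$, and
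$(u_i^n,v_i^n)_{i\in\NN}$ be given by Proposition~\ref{p:lower} for
$c^n$ and $R=0$. Then $e_i^n=0$ unless $m_{n-1}<i\leq m_n$, and
\begin{equation}
\label{e:block}
G_n(u^n_{m_n+1})\geq\tl\,\zeta m_n^{-q}.
\end{equation}

Suppose that $\eta=0$. Let $\HH$ be the Hilbert direct sum of the
spaces $\HH_n$ and let $G$ be the separable sum of the functions
$G_n$. At each iteration only finitely many components of
$(u_i^n,v_i^n)_{n\geq1}$ are nonzero, and at most one of them is
subject to an error. These components therefore form an orbit. Since
$\inf G(\HH)=0$ and every $G_n$ is nonnegative, the claim follows from
\eqref{e:block}.

Suppose that $\eta=1$. We modify each block before taking the direct
sum. Fix $n$ and an integer $M\geq1$. Let $U$ be the linear isometry
which replaces each coordinate $\mu_k$ of $\HH_n$ by $M$ coordinates
equal to $\mu_k/\sqrt M$. Give each of them the penalty
$\alpha_k\abs{\cdot}/\sqrt M+\abs{\cdot}^r$, and let $G_{n,M}$ be the
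sum of these penalties. Then
\[
G_{n,M}\circ U=G_n+M^{1-r/2}\norm{\cdot}_r^r\quad\text{and}\quad
\prox_{\gamma G_{n,M}}\circ\,U=U\circ\prox_{\gamma G_{n,M}\circ U},
\]
the latter because $\prox_{\gamma G_{n,M}}$ acts componentwise and
hence leaves the range of $U$ invariant. Since $r>2$, the nonexpansive
operators $\prox_{\gamma G_{n,M}\circ U}$ converge pointwise to
$\prox_{\gamma G_n}$ as $M\to+\infty$. Run \eqref{e:example} from $0$
with $G_{n,M}$ and the directions $Ue_i^n$. Its iterates have the form
$Uu_i^{n,M}$, and $u_i^{n,M}\to u_i^n$ for every $i$. We can therefore
choose $M$, depending on $n$, so that
$G_{n,M}(Uu^{n,M}_{m_n+1})\geq\tl\,\zeta m_n^{-q}/2$. The direct sum
of the modified blocks has the required properties.
\end{proof}

We shall use twice the following elementary fact. If
$\lambda\in[0,1[$, $s\in\RP$, and a sequence $(t_m)_{m\in\NN}$ in
$\RP$ satisfies
\begin{equation}
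\label{e:rec}
t_{m+1}\leq\lambda t_m+o(m^{-s}),\quad\text{then}\quad t_m=o(m^{-s}).
\end{equation}
Indeed, for $\lambda'\in\left]\lambda,1\right[$ and $m$ large,
$(m+1)^st_{m+1}\leq\lambda'm^st_m+o(1)$.

\begin{proof}[Proof of Theorem~\ref{t:3}]
\ref{t:3a}$\Rightarrow$\ref{t:3b}: Let $m\geq4$, let $l\in\NN$ satisfy
$l\leq m/2$, and let $x\in\dom G$. We apply Proposition~\ref{p:upper}
and Lemma~\ref{l:app}\ref{l:appi} to the orbit restarted at $u_l$,
with horizon $m-l\geq m/2$. The quantity \eqref{e:H} for the shifted
tolerances is a partial sum of $H_m$. Hence there is a constant $L$,
depending only on $\beta$, $\gl$, $\gu$, and $\tl$, such that
\begin{equation}
\label{e:restart}
J(v_m)\leq J(x)+L\bigg(H_m+\frac1m
\Big(\norm{u_l-x}+\sum_{i=l}^m\varepsilon_i\Big)^2\bigg).
\end{equation}

Suppose that $q<1$, set $s=(1-q)/2$, and let $\zeta>0$. By
Lemma~\ref{l:app}\ref{l:appiv}, there exists $m_0\geq2$ such that
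$S_m\leq S_{\lfloor3m/4\rfloor}+\zeta m^s$ for $m\geq m_0$. Iterating
gives $S_m\leq S_{m_0}+\zeta m^s/(1-(3/4)^s)$. Thus $S_m=o(m^s)$, and
we conclude by \eqref{e:restart} with $l=0$ and $x\in\Argmin J$.

Suppose that $q=1$. The interval $[m/4,m/2]$ contains at least $m/8$
integers. By Lemma~\ref{l:fejer}, we can choose one of them,
$l=l(m)$, so that
\[
J(\tilde v_l)-\inf J(\HH)+\norm{u_l-\tilde v_l}^2=o(1/m).
\]
Since $\sum_{i\geq m/4}\varepsilon_i\to0$, we conclude by
\eqref{e:restart} with $x=\tilde v_l$.

\ref{t:3b}$\Rightarrow$\ref{t:3c}: By convexity, all the values
$J(u_m)$ are finite and
\begin{equation}
\label{e:uv}
J(u_{m+1})-\inf J(\HH)\leq(1-\tl)\big(J(u_m)-\inf J(\HH)\big)
+J(v_m)-\inf J(\HH).
\end{equation}
Hence \eqref{e:rec} applies.

\ref{t:3c}$\Rightarrow$\ref{t:3a}: This is
Proposition~\ref{p:counter} with $\eta=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:4}]
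\ref{t:4i}: Suppose that $\varepsilon_m=o(m^{-q/2})$. Let
$x\in\Argmin J$ and set $d_m=\norm{u_m-x}$. For $d\in\RP$, set
$\alpha(d)=\eta r(r-1)(1+\norm x+d)^{r-2}$. Since $r\leq2$, $G$ is
$\alpha(d)$-strongly convex on the ball with center $x$ and radius
$d$. Now $\norm{\tilde v_m-x}\leq d_m$. The strong monotonicity of
$\partial G$ on that ball and the nonexpansiveness of
$\mathrm{Id}-\gamma_m\nabla F$ therefore give
$(1+\gl\,\alpha(d_m))\norm{\tilde v_m-x}\leq d_m$. By \eqref{e:tilde},
\begin{equation}
\label{e:contract}
d_{m+1}\leq d_m+\tau_m\big(\varepsilon_m-\phi(d_m)\big),
\quad\text{where}\quad
\phi(d)=\frac{\gl\,d\,\alpha(d)}{1+\gl\,\alpha(d)}.
\end{equation}
The function $\phi$ is increasing, because $d\mapsto d\alpha(d)$ is
increasing and $\alpha$ is nonincreasing. For $m$ large we have
$\varepsilon_m\leq\phi(1)\leq1$, and hence
$d_{m+1}\leq\max\{d_m,2\}$. Thus $(d_m)_{m\in\NN}$ is bounded, and
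\eqref{e:contract} yields $d_{m+1}\leq\lambda d_m+\varepsilon_m$ for
some $\lambda<1$. By \eqref{e:rec}, $d_m=o(m^{-q/2})$.
Proposition~\ref{p:step}\ref{p:stepi} then gives
$J(v_m)-\inf J(\HH)=o(m^{-q})$, and we conclude by \eqref{e:uv} and
\eqref{e:rec}.

Conversely, let $\HH=\RR$, $F=0$, and
$G=\sigma_{\{-r\}}+\abs{\cdot}^r$, whose minimizer is $1$. Consider
the orbit with $u_0=1$ and
$v_m=\prox_{\gamma_mG}(u_m+\varepsilon_m)$. By induction,
$u_m\geq1$ and $v_m\geq1$. Hence
\[
\varepsilon_m\leq u_m+\varepsilon_m-1
=v_m-1+\gamma_mr(v_m^{r-1}-1)\leq(1+2\gu)(v_m-1),
\]
and so $u_{m+1}-1\geq\tl\,\varepsilon_m/(1+2\gu)$. Since $G$ is
strictly increasing on $[1,+\infty[$ and $G''(1)>0$, there exists
$\zeta>0$ such that
$J(u_{m+1})-J(1)\geq\zeta\min\{1,\varepsilon_m^2\}$ for every $m$. The
rate $o(m^{-q})$ therefore forces $\varepsilon_m=o(m^{-q/2})$.

\ref{t:4ii}: Sufficiency follows from Theorem~\ref{t:3}. Necessity
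follows from Proposition~\ref{p:counter} with $\eta=1$, whose penalty
is \eqref{e:model} with $C_k=\RR$, $D_k=[-\alpha_k,\alpha_k]$, and
$h_k=\abs{\cdot}^r$.
\end{proof}

\appendix

\section{Monotone sequences and averages}
\label{app}

The comparison below is a discrete instance of the classical duality
between monotone functions and averaging operators \cite{Saw}. We
include a proof. It uses Hardy's inequality, which states that
$(t_j)_{j\geq1}\mapsto((t_1+\cdots+t_j)/j)_{j\geq1}$ has norm at most
$2$ on $\ell^2$.

\begin{lemma}
\label{l:app}
In the setting of Section~\ref{sec:rates}, let $m\geq2$ and
$R\in\RP$. Then the following hold:
\begin{enumerate}
\item
\label{l:appi}
$W_m(R)\leq\big(2\sqrt{H_m}+(R+S_m)/\sqrt m\big)^2/(\tl\,\gl)$.
\item
\label{l:appii}
There exists $c\in\CC_m$ such that $c_i=0$ for $i\leq m/2$ and
$Q_m(c)\geq\tl^2H_m/(16\gu)$.
\item
\label{l:appiii}
For every $l\in\{0,\ldots,m-1\}$, there exists $c\in\CC_m$ such that
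$c_l=0$ and $Q_m(c)\geq\tl^2(S_m-S_l)^2/(4\gu m)$.
\item
\label{l:appiv}
$S_m-S_{\lfloor3m/4\rfloor}\leq\sqrt{2mH_m}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We reverse the indices. For $1\leq j\leq m+1$, set
$\varepsilon'_j=\varepsilon_{m+1-j}$, $c'_j=c_{m+1-j}$, and
$A_j=(\varepsilon'_1+\cdots+\varepsilon'_j)/j$. Thus
$H_m=\sum_{j\leq m/2}A_j^2$.

\ref{l:appi}: Let $c\in\CC_m$. Since $c'$ is nonincreasing,
$c'_j\leq(2/j)\sum_{j/2<k\leq j}c'_k$. Hence
\[
\sum_{j\leq m/4}\varepsilon'_jc'_j\leq
\sum_{k\leq m/4}\frac{2c'_k}{k}\sum_{j\leq2k}\varepsilon'_j
=4\sum_{k\leq m/4}c'_kA_{2k}\leq4\norm c\sqrt{H_m}.
\]
For $j>m/4$ we have $c'_j\leq\norm c/\sqrt j\leq2\norm c/\sqrt m$.
Altogether,
\[
Rc_0+Q_m(c)\leq
\Big(4\sqrt{H_m}+\frac{2(R+S_m)}{\sqrt m}\Big)\norm c
-\tl\,\gl\norm c^2,
\]
and we maximize over $\norm c$.

\ref{l:appii}: Set $\lambda=\tl/(8\gu)$ and
$c'_j=\lambda\sum_{j\leq k\leq m/2}A_k/k$. Then $c\in\CC_m$, $c_i=0$
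for $i\leq m/2$, and $\sum_j\varepsilon'_jc'_j=\lambda H_m$. Hardy's
inequality for the adjoint operator gives
$\norm c^2\leq4\lambda^2H_m$. Hence
$Q_m(c)\geq(\tl\lambda-4\gu\lambda^2)H_m=\tl^2H_m/(16\gu)$.

\ref{l:appiii}: Take $c_i=0$ for $i\leq l$ and
$c_i=\tl(S_m-S_l)/(2\gu m)$ for $i>l$.

\ref{l:appiv}: There are at least $(m-1)/4\geq m/8$ integers $j$ in
$[m/4,m/2]$, and each of them satisfies
$A_j\geq2(S_m-S_{\lfloor3m/4\rfloor})/m$.
\end{proof}

\end{document}
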